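Claude

*Autonomous unpublished manuscript*

Technical Note

# Polynomial Search Removes the Loss from Approximate Optimal-Value Functions When the Error Is a Bounded Multiple of the Action Gap

**Abstract.** Singh and Yee (1994) showed that acting greedily on an approximation within $\epsilon$ of the optimal value function loses at most $2\gamma\epsilon H$, where $H=1/(1-\gamma)$. We ask how much search with a simulator is needed to avoid this loss. Suppose that in every state the best action is unique and beats the others by at least a known $\Delta$. We show that an optimal action can then be found, with high probability, from $(2KHB/\Delta)^{O(1+\epsilon/\Delta)}$ queries, where $K$ bounds the number of actions and $B\ge\Delta$ bounds the discounted returns. The bound is polynomial for each fixed ratio $\epsilon/\Delta$. It holds for any number of states, for arbitrary stochastic transitions, and for turn-based zero-sum games. An exponent of order $\epsilon/\Delta$ is necessary when $1\le\epsilon/\Delta\le\sqrt H$. For deterministic tasks, with $K$ and a non-integer ratio $2\epsilon/\Delta$ fixed, the query complexity is exactly $\Theta(H^{\lfloor 2\epsilon/\Delta\rfloor})$. The upper bounds come from a method that needs no gap assumption and whose remaining error is governed by the number of near-ties.

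**Keywords:** Reinforcement learning, Markov decision processes, function approximation, action gap, planning

## 1. Introduction

Reinforcement learning in large tasks relies on approximations to the optimal value function. Building on Bertsekas (1987), Singh and Yee (1994) justified this practice by bounding the loss of the greedy policy. The loss vanishes when the error $\epsilon$ is less than half the *action gap* $\Delta$ between the best and second-best actions, and Farahmand (2011) extended this observation to tasks in which small gaps are rare. An error only a few times larger, however, can make the greedy policy err at every step. An agent with a simulator can search before it acts. If its value function misses the required accuracy by a factor of ten, can a feasible amount of search make up the difference?

Existing guarantees do not settle this. Lookahead of depth $h$ shrinks the error by $\gamma^h$, so it needs a depth of order $H=1/(1-\gamma)$ and a tree of exponential size (Kearns et al., 2002). Gap-dependent planning bounds either contain a factor exponential in the horizon (Feldman & Domshlak, 2014; Jonsson et al., 2020) or treat the discount as fixed (Grill et al., 2016). Backtracking corrects value errors in polynomial time for regularized objectives with deterministic transitions (Rohatgi et al., 2025). The closest results come from deterministic single-agent heuristic search. There, a bounded error and a unique solution keep the search near the optimal path (Pohl, 1977), and one can enumerate the paths with few mistakes (cf. Harvey & Ginsberg, 1995). Multiple optimal paths destroy this guarantee (Helmert & Röger, 2008). The enumeration also fails under chance, because sampled trees branch at every step, and against an opponent, because the two players' mistakes cancel.

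This note shows that, given a unique best action and a gap at every state, any constant factor of excess error can be corrected at polynomial cost, even with both chance and an opponent. To our knowledge, no bound subexponential in $H$ was known for stochastic tasks under these assumptions. The main idea is to treat the second-best action as evidence. Of any two actions, one is a mistake, so a state is worth at least $\Delta$ more than a lower bound on its runner-up. Applying this inference along the greedy line of play narrows the uncertainty by $\Delta$, and the procedure can be nested. It resembles nested rollouts (Cazenave, 2009) and the singular extensions of chess programs (Anantharaman et al., 1990), which also compare a move with its runner-up.

## 2. Problem statement and theorem

A *task* has a finite state set $X$, action sets $A(x)$ of size at most $K$ (with $K\ge2$), payoffs $R(x,a)$, transition probabilities $P_{xy}(a)$, and a discount $\gamma\in(0,1)$. Each state belongs to one of two players, Max or Min. A Markov decision process is a task in which Max owns every state. The optimal values satisfy

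$$Q^*(x,a)=R(x,a)+\gamma\sum_yP_{xy}(a)V^*(y),$$

where $V^*(x)$ is the maximum or minimum of $Q^*(x,\cdot)$, according to the owner of $x$. Let $B$ bound $|\sum_{t<T}\gamma^tR(x_t,a_t)|$ for every $T$ and every possible trajectory. If $|R|\le1$, one may take $B=H$.

We are given $\tilde V$ with $|\tilde V(x)-V^*(x)|\le\epsilon$ for all $x$. We may assume $\epsilon\le B$, since the zero function has error at most $B$. A *query* either evaluates $\tilde V$ at a state, or takes a pair $(x,a)$ and returns $R(x,a)$ with a fresh sample of the next state. The planner knows $\gamma$, $K$, $B$, $\epsilon$, and the owner and actions of each state it meets. Our planners query only their input state and states returned by earlier queries.

The *gap* $g(x)$ is the absolute difference between the owner's best and second-best values of $Q^*(x,\cdot)$. It is zero if two actions are optimal, and infinite if there is only one action. For $\delta>0$, let $\chi(x)=1$ if $g(x)<\delta$ and $\chi(x)=0$ otherwise, and define $n_\delta$ by

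$$n_\delta(x)=\chi(x)+\gamma\max_{a\in A(x)}\sum_yP_{xy}(a)\,n_\delta(y).$$

Thus $n_\delta(x)\le H$ is the largest expected discounted number of near-ties that any way of playing meets from $x$.

**THEOREM.** *There are an absolute constant $C$ and a planner with the following property. For every task, every $\tilde V$ as above, every $\delta\in(0,B]$ and $\beta\in(0,1)$, and every pair $(x,a)$, the planner makes at most*

$$\left(\frac{2KHB}{\delta}\right)^{C(1+\epsilon/\delta)}\log\frac2\beta$$

*queries and returns $\hat Q$ such that, with probability at least $1-\beta$,*

$$|\hat Q-Q^*(x,a)|<\delta\left(\tfrac12+n_\delta(x)\right).$$

The proof uses two lemmas. The first reduces one round of improvement to a stopping game, and the second solves that game by simulation. We write $\Pi(v;l,u)$ for the point of $[l,u]$ nearest to $v$, and $v_+=\max(v,0)$.

**One round of improvement.** Put $V^\pm=V^*\pm\delta n_\delta$ and $Q^\pm(x,a)=R(x,a)+\gamma\sum_yP_{xy}(a)V^\pm(y)$. By the definition of $n_\delta$,

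$$|Q^\pm(x,a)-Q^*(x,a)|\le\delta\,(n_\delta(x)-\chi(x)).\tag{1}$$

An *action estimator of width* $w$ is a randomized procedure whose output at $(x,a)$ always lies in $[Q^-(x,a)-w,\;Q^+(x,a)]$. A *state estimator of width* $w$ is defined in the same way from $V^\pm$. When all gaps are at least $\delta$, these are simply lower bounds that fall short by at most $w$.

Given an action estimator, generate a line of play $x_0=x,x_1,\dots,x_T$ as follows. At $x_t$, draw a fresh estimate $q(a)$ for every action. Let $b_t$ be the action whose estimate is best for the owner, and let $m_t=q(b_t)$. Let $s_t$ be the best estimate among the other actions, taken as $-\infty$ for Max and $+\infty$ for Min if there are none. Sample $x_{t+1}$ using $b_t$. Define

$$[l_t,u_t]=\begin{cases}[\max(m_t,\,s_t+\delta),\;m_t+\delta]&\text{if Max owns }x_t,\\ [m_t,\;\min(m_t+\delta,\,s_t)]&\text{if Min owns }x_t.\end{cases}$$

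These intervals are nonempty and have length at most $\delta$. With $E_t$ denoting expectation given everything drawn through time $t$, set

$$S_T=m_T,\qquad S_t=\Pi\big(R(x_t,b_t)+\gamma E_tS_{t+1};\;l_t,u_t\big).\tag{2}$$

**LEMMA 1.** *If the action estimator has width $w$, then*

$$V^-(x)-\max(w-\delta,\;\gamma^Tw)\;\le\;S_0\;\le\;V^+(x).$$

**Proof:** Fix $t$, omit the argument $x_t$, and let $a^*$ be an optimal action. By (1), both $m_t$ and $q(a^*)$ lie in $[V^--w,\,V^+]$. We first show that

$$l_t\le V^+,\qquad u_t\ge V^--w+\delta.\tag{3}$$

Only the terms involving a finite $s_t$ need checking. Suppose Max moves. If $\chi=1$, then (1) makes every estimate at most $V^+-\delta$. If $\chi=0$, then one of the two actions with the highest estimates has $Q^*\le V^*-\delta$, so its estimate lies between $s_t$ and $V^+-\delta$. In both cases $s_t+\delta\le V^+$. If Min moves, the same reasoning applied to the two lowest estimates gives $s_t\ge V^--w+\delta$. This proves (3).

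Let $w_t=\max(w-\delta,\gamma^{T-t}w)$, so that $\gamma w_{t+1}\le w_t$. We show by backward induction that $V^--w_t\le S_t\le V^+$. This holds at $T$. For $t<T$, the induction hypothesis places $v=R(x_t,b_t)+\gamma E_tS_{t+1}$ in $[Q^-(b_t)-w_t,\;Q^+(b_t)]$.

For the upper bound, if Max moves or $b_t=a^*$, then $v\le V^+$, and so $S_t\le\max(l_t,v)\le V^+$. Otherwise Min has passed over $a^*$, and

$$S_t\le u_t\le s_t\le q(a^*)\le V^+.$$

For the lower bound, if Min moves or $b_t=a^*$, then $v\ge V^--w_t$, and so $S_t\ge\min(u_t,v)\ge V^--w_t$. Otherwise Max has passed over $a^*$, and

$$S_t\ge l_t\ge s_t+\delta\ge q(a^*)+\delta\ge V^--w_t.\qquad\blacksquare$$

**Narrow stopping games.** With stochastic transitions, (2) contains $T$ nested expectations, so direct sampling has exponential cost. It is, however, the value recursion of a stopping game (Dynkin, 1969).

A *sampler* generates a random sequence $\omega_0,\dots,\omega_T$, one term per step, and can be restarted with fresh randomness from any prefix it has produced. A *narrow game* of horizon $T$ consists of a sampler and numbers $L_t,U_t$, computable from $\omega_0,\dots,\omega_t$, such that $L_t\le U_t\le L_t+1$ and $L_T=U_T$. Its value is given by

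$$Y_T=L_T,\qquad Y_t=\Pi(E_tY_{t+1};\,L_t,U_t).$$

**LEMMA 2.** *Given $\omega_0$, the value $Y_0$ of a narrow game with $|L_t|\le\Lambda$ can be estimated within $1/8$, with probability at least $1-\beta$, in $(2+T+\Lambda)^{O(1)}\log(2/\beta)$ sampler steps.*

Goldberg and Chen (2018) give a simulation method for one-player stopping. Its exponent grows with the ratio of payoff range to accuracy, which is large here, so we need a separate argument. We borrow the subtraction of a martingale from Rogers (2002) and Haugh and Kogan (2004), and the restriction to random stopping opportunities from Dupuis and Wang (2002).

**Proof:** Suppose $F_0,\dots,F_T$ are computable from the whole sequence and bounded in magnitude by $T^2$. To *adjoin estimates* of $E_tF_t$ is to pass to the sampler that appends to $\omega_t$ the average of $F_t$ over $O(zT^8)$ independent completions of the prefix. By Hoeffding's inequality, this average is within $T^{-2}$ of $E_tF_t$ except with probability $e^{-z}$. We analyze the idealized sampler in which any average that misses this tolerance is replaced by the exact value, and account for misses at the end. The appended terms depend only on the prefix and fresh randomness. Conditional expectations of the old quantities, and hence $Y$, are therefore unchanged.

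Let $T$ exceed a large absolute constant $T_0$, and suppose $|L_{t+1}-L_t|\le T^2$. Put

$$T'=\lceil T^{5/6}\rceil,\qquad\lambda=\lceil T^{1/3}\rceil,\qquad\theta=1/\lceil T^{1/24}\rceil.$$

We construct a narrow game of horizon $T'$, with increments at most $T'^2$, whose value is within $O(T^{-1/24})$ of $Y_0$. Each of its steps will cost $z^3T^{O(1)}$ old steps. After each modification we again call the current game $(L,U,Y)$.

*Step 1: bounding the increments.* The difference $D_t=Y_t-L_t$ lies in $[0,1]$ and satisfies

$$D_t=\Pi(r_t+E_tD_{t+1};\,0,\,U_t-L_t),\qquad r_t=E_t(L_{t+1}-L_t).$$

Replacing $r_t$ by $\Pi(r_t;-1,1)$ does not alter this recursion. Adjoin estimates $\hat r_t$. Keep $L_0$ and all the widths $U_t-L_t$, and replace the increments of $L$ by $\Pi(\hat r_t;-1,1)$. The value changes by at most $1/T$, and now $|L_{t+1}-L_t|\le1$.

*Step 2: removing noise.* Divide time at the points $t_i=\min(i\lambda,T)$, and put

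$$\zeta_i=L_0+\sum_{j\le i}E_{t_j}(L_{t_{j+1}}-L_{t_j}),\qquad N_t=E_tL_{t_{i+1}}-\zeta_i\quad(t_i\le t\le t_{i+1}).$$

The definitions of $N$ agree at the division points, and $N$ is a martingale with $N_0=0$. Subtracting it from $L$ and $U$ therefore leaves $Y_0$ unchanged. On block $i$,

$$L_t-N_t=\zeta_i-E_t(L_{t_{i+1}}-L_t).$$

Adjoining estimates of $E_t(L_{t_{i+1}}-L_t)$ for $t_i\le t<t_{i+1}$ lets us compute $N_t$ within $\theta$. Subtract this estimate from $L_t$ and $U_t$, and round both down to multiples of $\theta$. The game stays narrow because $1/\theta$ is an integer, and its value changes by at most $2\theta$. The number $\zeta_i$ is determined at time $t_i$, and in the new game

$$|L_t-\zeta_i|\le\lambda+1\quad(t_i\le t\le t_{i+1}),\qquad|L_{t_{i+1}}-\zeta_i|\le1.\tag{4}$$

Let $d_t=E_tY_{t+1}-Y_t$. Let $\tau$ be the first $t<T$ with $\sum_{s\le t}|d_s|>1$, or $T$ if there is none. The martingale $M_t=Y_t-\sum_{s<t}d_s$ is within $2$ of $L_t$ for $t\le\tau$. The variance it accumulates on block $i$ before $\tau$ is at most

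$$E_0\big[\mathbf 1\{t_i<\tau\}\,(M_{\min(t_{i+1},\tau)}-\zeta_i)^2\big].$$

By (4), the square is at most $9$ when $t_{i+1}\le\tau$. At most one block has $t_i<\tau<t_{i+1}$, and there the square is at most $(\lambda+3)^2$. Hence

$$E_0\sum_{t<\tau}\mathrm{Var}_t(Y_{t+1})\le9\lceil T/\lambda\rceil+(\lambda+3)^2=O(T^{2/3}).\tag{5}$$

*Step 3: a computable bound on $|d_t|$.* For $t<T$, let $\nu$ be the first $s>t$ at which $L_s\ge L_t$ or $U_s<L_t$. It exists because $L_T=U_T$. Put $F_t^-=(L_t-L_\nu)_+$. For $t<s<\nu$ we have $Y_s\ge\min(L_t,E_sY_{s+1})$, and so $(L_t-Y_s)_+\le E_s(L_t-Y_{s+1})_+$. It follows that

$$(-d_t)_+=(L_t-E_tY_{t+1})_+\le E_t(L_t-Y_\nu)_+\le E_tF_t^-.$$

Define $F_t^+$ in the same way from the reflected game $(-U,-L)$, and put $F_t=F_t^-+F_t^+$. Then $|d_t|\le E_tF_t$. Also $F_t^-\le U_{\nu-1}-L_\nu\le2\lambda+3$ whenever $F_t^->0$, and the same bound holds for $F_t^+$.

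To sum the $F_t$, define $c_0=L_0$, $c_s=\Pi(c_{s-1};L_s,U_s)$, and $\mu_s=|c_s-c_{s-1}|$. Since $Y_s\in[L_s,U_s]$,

$$(Y_s-c_s)^2\le(Y_s-c_{s-1})^2-\mu_s^2.$$

For $t<\tau$ we also have

$$E_t(Y_{t+1}-c_t)^2\le(Y_t-c_t)^2+3|d_t|+\mathrm{Var}_t(Y_{t+1}).$$

Summing these inequalities and using (5) gives $E_0\sum_{1\le s\le\tau}\mu_s^2=O(T^{2/3})$.

Consider the times $t$ with $F_t^->0$ that share a given $\nu$. Their levels $L_t$ are distinct multiples of $\theta$, because $t<t'<\nu$ implies $L_{t'}<L_t$. Each satisfies $c_\nu=U_\nu<L_t\le c_{\nu-1}$. There are thus at most $\mu_\nu/\theta$ such times, and each has $F_t^-\le\mu_\nu+1\le2\mu_\nu/\theta$. This accounts for the times with $\nu\le\tau$. The times with $t<\tau<\nu$ have distinct levels in $(L_\tau,U_\tau]$, so there are at most $1/\theta$ of them. The same counts apply to $F^+$. Therefore

$$E_0\sum_{t<\tau}F_t\le\frac4{\theta^2}\,E_0\sum_{1\le s\le\tau}\mu_s^2+\frac{2(2\lambda+3)}\theta=O(T^{2/3}\theta^{-2}).\tag{6}$$

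*Step 4: keeping few times.* Adjoin estimates $f_t$ of $E_tF_t$. *Mark* each time $t<T$ by a fresh coin of probability $p_t$, where $p_0=1$ and otherwise $p_t=\min\{1,(f_t+T^{-2})/\theta\}$. Then $p_t\ge\min(1,|d_t|/\theta)$. By (6) and Markov's inequality,

$$\Pr(\text{at least }T'\text{ marks precede }\tau)=O(T^{2/3}\theta^{-3}/T')=O(T^{-1/24}).\tag{7}$$

Let $\sigma$ be the time just after mark number $T'$, or $T$ if there are fewer marks. The new game has one stage at each marked time before $\sigma$, with the interval $[L_t,U_t]$. It ends at $\sigma$ with payoff $L_\sigma$, and is padded with constant stages to horizon $T'$. By (4), its increments are $O(T)$, hence at most $T'^2$.

In the rest of this step, $E_t$ conditions on everything through time $t$ except the coin at $t$. The value of the new game is $y_0$, where $y_\sigma=L_\sigma$ and, for $t<\sigma$,

$$y_t=(1-p_t)v^0+p_t\,\Pi(v^1;L_t,U_t).$$

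Here $v^0$ and $v^1$ are the conditional means of $y_{t+1}$ when $t$ is unmarked and marked. Put $e_t=(Y_t-y_t-2\theta)_+$, and let $e^0,e^1$ be the corresponding conditional means of $e_{t+1}$. The coin is conditionally independent of $Y_{t+1}$, so

$$v^i\ge Y_t+d_t-2\theta-e^i.\tag{8}$$

We claim that for $t<\sigma$,

$$e_t\le(E_te_{t+1}-|d_t|)_+.\tag{9}$$

Suppose $d_t<0$. Then $Y_t=L_t\le\Pi(v^1;L_t,U_t)$, so $e_t=0$ if $p_t=1$. If $p_t<1$, then $p_t\theta\ge|d_t|$, and

$$Y_t-y_t\le(1-p_t)(|d_t|+2\theta+e^0)\le2\theta+E_te_{t+1}-|d_t|.$$

Suppose instead $d_t\ge0$. We have $\Pi(v^1;L_t,U_t)\ge\min(v^1,Y_t)$, which with (8) gives (9) if $p_t=1$. If $p_t<1$, then $d_t<\theta$, so the right side of (8) is below $Y_t$. It therefore bounds the projection of $v^1$ as well, and averaging over the coin gives (9).

Let $\rho$ be the earlier of $\sigma$ and the first time at which $e_t=0$. By (9),

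$$e_0\le E_0\Big[e_\rho-\sum_{t<\rho}|d_t|\Big].$$

The bracket is at most $1$. It is positive only if $\rho=\sigma<T$ and $\sum_{t<\sigma}|d_t|<1$, in which case $T'$ marks precede $\tau$. By (7), $Y_0-y_0\le2\theta+O(T^{-1/24})$. The reflected argument applies to $(y_t-Y_t-2\theta)_+$, which vanishes at $\sigma$, and gives $y_0-Y_0\le2\theta$. This completes the construction.

*Step 5: iterating.* Pad the original game with constant stages until $T$ is sufficiently large and $T^2\ge2\Lambda$. Repeat the construction until the horizon is at most $T_0$. There are $O(\log\log T)$ repetitions, and the product of their horizons is $T^{O(1)}$. Their errors sum to $O(T_0^{-1/24})$, which is at most $1/16$ for a suitable $T_0$. The last game has bounded horizon and bounded increments, so nested sample averages evaluate it within $1/16$ in $z^{O(1)}$ of its steps.

Take $z=(\ln T)^2$. The numbers of original steps and of sample averages are both $T^{O(1)}z^{O(\log\log T)}=T^{O(1)}$. The actual and idealized runs coincide unless some average misses, which has probability at most $T^{O(1)}e^{-z}\le1/3$. The median of $O(\log(2/\beta))$ independent runs has the required confidence. ∎

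**Proof of the theorem:** We again analyze an idealized run, in which any sample average or call to Lemma 2 that misses its tolerance is replaced by the exact quantity. All estimator outputs are projected onto $[-B,B]$. This preserves their widths, because the true values lie in that interval.

A state estimator of width $w$ yields an action estimator of width $w+\delta/4$. To construct it, estimate the mean of the state estimator over successors of $(x,a)$ within $\delta/8$, multiply by $\gamma$, and add $R(x,a)-\delta/8$. Since $\tilde V-\epsilon$ is a state estimator of width $2\epsilon$, we start with an action estimator of width $w_0=2\epsilon+\delta/4$.

Conversely, take an action estimator of width $w\le2\epsilon+\delta$ and put

$$T=\lceil H\ln(4+8\epsilon/\delta)\rceil,\tag{10}$$

so that $\gamma^Tw\le\delta/4$. Along the line of play of Lemma 1, let $J_t=\sum_{s<t}\gamma^sR(x_s,b_s)$. Define

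$$L_t=\frac{J_t+\gamma^tl_t}\delta,\quad U_t=\frac{J_t+\gamma^tu_t}\delta\quad(t<T),\qquad L_T=U_T=\frac{J_T+\gamma^Tm_T}\delta.$$

This is a narrow game with $|L_t|\le3B/\delta$, and by (2) its value is $S_0/\delta$. Use Lemma 2 to estimate $S_0$ within $\delta/8$, and subtract $\delta/8$. By Lemma 1, the result is a state estimator of width $\max(w-\delta,\delta/4)+\delta/4$.

A *round* consists of this conversion followed by the previous one, and it gives

$$w_{j+1}=\max(w_j-\delta/2,\;3\delta/4).$$

After $k=\lfloor4\epsilon/\delta\rfloor$ rounds the width is at most $3\delta/4$. Adding $3\delta/8$ to the output leaves, by (1), an error of at most $\delta(3/8+n_\delta(x))$.

Put $G=2KHB/\delta$, and run each fallible operation with failure probability $e^{-z}$. The numbers of queries and of fallible operations are both at most $(G^{O(1)}z^2)^{k+1}$. Since $k+1\le G^2$, taking $z=G^c$ for a large absolute constant $c$ makes the probability of any failure at most $1/3$. A run then costs $G^{O(1+\epsilon/\delta)}$ queries, and we return the median of $O(\log(2/\beta))$ runs. ∎

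The theorem and Lemma 1 have several consequences for the loss.

**Tasks with a gap.** When there are no near-ties, the planner identifies the optimal action.

**COROLLARY 1.** *Suppose $g(x)\ge\Delta$ for all $x$, for a known $\Delta\in(0,B]$. The optimal action at any state can be found with probability at least $1-\beta$ from $(2KHB/\Delta)^{O(1+\epsilon/\Delta)}\log(2/\beta)$ queries. A player who chooses every action in this way has loss at most $2\beta BH$, against any opponent.*

**Proof:** Apply the theorem to each action with $\delta=\Delta$ and failure probability $\beta/K$. Since $n_\Delta=0$, with probability at least $1-\beta$ all errors are less than $\Delta/2$, and the best estimate belongs to the optimal action. Each decision thus gives up at most $2\beta B$ of $Q^*$ in expectation. The loss is at most the discounted sum of these amounts. ∎

The cost is only logarithmic in the reciprocal of the permitted loss. Taking $\tilde V=0$ and $\epsilon=B$ also shows that tasks with bounded $B/\Delta$ can be solved at polynomial cost with no approximation at all.

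**Deterministic tasks.** Without chance, (2) is a single backward pass along one line, and each round gains the full gap.

**COROLLARY 2.** *Suppose transitions are deterministic and $g(x)\ge\Delta$ for all $x$, for a known $\Delta$. Let $k=\lfloor2\epsilon/\Delta\rfloor$, and let $T$ be given by (10) with $\delta=\Delta$. The optimal action can be found with certainty from at most $2K\,[(K+1)(T+1)]^k$ queries.*

**Proof:** If $y$ is the successor of $(x,a)$, then $R(x,a)+\gamma(\tilde V(y)-\epsilon)$ is an action estimator of width $2\epsilon$ that costs two queries. Given an estimator of width $w$, compute $S_0$ from $y$ exactly and return $R(x,a)+\gamma S_0$. By Lemma 1, this has width $\max(w-\Delta,\Delta/4)$, and the cost grows by a factor of at most $(K+1)(T+1)$. After $k$ rounds the width is less than $\Delta$, so the best estimate belongs to the optimal action. ∎

The case $k=0$ is the greedy policy. Each further $\Delta/2$ of error costs one more factor of the horizon.

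**Rare near-ties.** Suppose that every transition leads to a state with gap below $\delta$ with probability at most $\kappa\delta^\alpha$. This is a conditional form of the assumption of Farahmand (2011), and it implies

$$n_\delta(x)\le1+\kappa H\delta^\alpha\qquad\text{for all }x\text{ and all }\delta>0.\tag{11}$$

**COROLLARY 3.** *Assume (11) with known $\kappa,\alpha>0$, and let $0<\eta<\epsilon$. Then $Q^*(x,a)$ can be estimated within $\eta$, with probability at least $1-\beta$, from $(2KHB/\eta)^{O(k)}\log(2/\beta)$ queries, where*

$$k=(\kappa H\epsilon^\alpha)^{1/(1+\alpha)}+\log(2\epsilon/\eta)$$

*and the implied constant depends only on $\alpha$.*

**Proof:** The proof of the theorem allows $\tilde V$ to be a randomized procedure whose outputs all lie within $\epsilon$ of $V^*$. Given such a procedure with error $\xi$, use $\delta=\xi/j$, where

$$j=\min\{3H,\;6+(4\kappa H\xi^\alpha)^{1/(1+\alpha)}\}.$$

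Either $n_\delta\le H$ or (11) gives $\delta(\frac12+n_\delta)\le\xi/2$. Thus $O(j)$ rounds estimate $Q^*$ within $\xi/2$, and taking the best action estimate does the same for $V^*$. Repeat for $\xi=\epsilon,\epsilon/2,\dots$ until the error is at most $\eta$. The total number of rounds is $O(k)$. It is also $O(H\log(2\epsilon/\eta))$, and every $\delta$ used is at least $\eta/(3H)$. The accounting of queries and failures in the theorem therefore applies with $G=2KHB/\eta$. ∎

Acting greedily on these estimates, each computed with failure probability $\beta/K$, loses at most $2(\eta+\beta B)H$. For bounded payoffs and fixed $K,\kappa,\alpha,\epsilon$, any inverse-polynomial loss can therefore be reached with $\exp(O(H^{1/(1+\alpha)}\log H))$ queries per decision.

**Lower bounds.** To show that these exponents are needed, we adapt the familiar tree with one hidden payoff (Kearns et al., 2002; Du et al., 2020) so that every state has a gap.

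**PROPOSITION.** *Let $h\ge k\ge1$ be integers with $k\Delta\le2\epsilon\gamma^h$. There is a family of deterministic Markov decision processes with $K=2$, $B=2\epsilon$, all gaps at least $\Delta$, and a common $\tilde V$ of error at most $\epsilon$, with the following property. Any planner that finds the optimal first action with probability at least $2/3$ on every member makes at least $\frac13\sum_{i=1}^k\binom hi$ queries in the worst case, even if it may query any state.*

**Proof:** The start state has two actions of payoff zero, each leading to its own copy of a tree. The nodes of the tree are the binary strings of length less than $h$ with fewer than $k$ ones. Each copy has $W=\sum_{i=1}^k\binom hi$ nodes. Action 0 appends a zero and pays nothing. Action 1 appends a one and pays $-\Delta$; it is available when the string has fewer than $k-1$ ones. Strings of length $h$ are replaced by an absorbing state with one action of payoff zero. At one hidden node, every action pays an additional $2\epsilon$.

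All optimal values lie in $[0,2\epsilon]$, so $\tilde V\equiv\epsilon$ has error at most $\epsilon$. At a proper ancestor of the hidden node, the action leading toward it has value at least $2\epsilon\gamma^h-(k-1)\Delta\ge\Delta$, and any other action has value at most zero. At every other state with two actions, action 0 is better by exactly $\Delta$.

Place the hidden node uniformly, and fix the random choices of a planner that makes at most $N$ queries. When it never sees the extra payoff, the planner examines a fixed set of at most $N$ nodes and selects a fixed copy. It can be right only if the hidden node lies in that set or that copy. Its success probability is thus at most $(N+W)/(2W)$, which forces $N\ge W/3$. ∎

Since $\gamma^h\ge1-h/H$, the following choices are permitted for large $H$.

(a) If $1\le\epsilon/\Delta\le\sqrt H$, take $k=\lfloor\epsilon/\Delta\rfloor$ and $h=\lfloor H/2\rfloor$. The bound is $H^{\Omega(\epsilon/\Delta)}$, so the exponent in Corollary 1 has the right order.

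(b) If $2\epsilon/\Delta>1$ is fixed and not an integer, take $k=\lfloor2\epsilon/\Delta\rfloor$ and $h=\lfloor H(1-k\Delta/(2\epsilon))\rfloor$. The bound is $\Omega(H^k)$, which matches Corollary 2 up to a constant factor for fixed $K$.

(c) For fixed $\kappa,\alpha,\epsilon$, take $k=h=\lfloor(\kappa H\epsilon^\alpha)^{1/(1+\alpha)}\rfloor$ and $\Delta=\epsilon/h$. Then $n_\delta=0$ for $\delta\le\Delta$, and otherwise $n_\delta\le1+h\le1+\kappa H\delta^\alpha$, so (11) holds. The bound is $(2^h-1)/3$, so the power $1/(1+\alpha)$ in Corollary 3 cannot be reduced.

## 3. Discussion

The results show that an approximate value function supports optimal decisions, with high probability and at polynomial cost, when a simulator is available, the best action is unique in every state, and the error is within a constant factor of the gap. The condition $2\epsilon<\Delta$ for greedy action is the first in a sequence of thresholds. The ratio $\epsilon/\Delta$ sets the degree of the polynomial, so a constant-factor improvement in a learned value function reduces the cost of search to a fixed root of what it was.

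Uniqueness of the best action is a real restriction, and it applies also to states reached after mistakes. If the cost of action 1 is removed from the construction above, with $k=h=\lfloor H/2\rfloor$, then every suboptimal action still loses at least $\epsilon$, yet exponentially many queries are needed. Goal-reaching tasks, in which all actions become equivalent once the goal is out of reach, may have many such ties. The theorem remains valid for them, but its error grows with $n_\delta$. Singh and Yee (1994) advised choosing payoffs so that performance is robust to numerical error. The present bounds suggest that avoiding ties is part of that choice.

The deterministic planner is simple, but the constant $C$ produced by Lemma 2 is very large, and we do not propose the stochastic planner for practical use. Its exponent is determined only up to a constant factor, and we do not know whether chance raises the exact exponent above the deterministic one by more than an additive constant. We have also assumed an error bound at every state. Whether accuracy on a sampling distribution can take its place remains open.
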